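\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dng}[1]{{\sim}#1}
\newcommand{\dg}[1]{\mathrm{dg}(#1)}
\newcommand{\atom}[1]{\mathrm{atom}(#1)}
\newcommand{\head}[1]{\mathrm{h}(#1)}
\newcommand{\pbody}[1]{\mathrm{b}^+(#1)}
\newcommand{\nbody}[1]{\mathrm{b}^-(#1)}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Direct Proof of the Graphical Conditions\\ for Regular Models of Finite Ground Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular models are the stable partial models of a normal logic program that cannot be made more defined.
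For finite ground programs, Trinh, Benhamou, Soliman and Fages related them to the cycles of the dependency graph by means of Boolean network theory.
In this paper, we give a short self-contained proof of their three main results, each in a stronger form.
We show that for every finite ground normal logic program: 1) the undefined atoms of a non-2-valued regular model contain a negative cycle, 2) two distinct regular models take opposite Boolean values at every atom of some positive cycle, and 3) there are at most \(2^{|U^+|}\) regular models, where \(U^+\) is any positive feedback vertex set.
They proved the last bound for tight programs and conjectured it for all finite ground ones.
The proof uses only three elementary lemmas on the Gelfond--Lifschitz operator.

\medskip
\noindent\textbf{\textit{Keywords:}} logic programming, regular model, stable partial model, dependency graph, Gelfond--Lifschitz operator, feedback vertex set, model counting
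\end{abstract}

\section{Introduction}

The cycles of the dependency graph of a normal logic program constrain its models.
For stable models, this has long been understood.
A locally stratified program has exactly one~\cite{GL88}, a finite ground program without negative cycles has at least one~\cite{Fages94,PY97}, and with a fixed number of positive cycles all of them can be listed in polynomial time~\cite{LZ04}.
Regular models~\cite{YY94} are the maximally defined stable partial models~\cite{Prz90}.
You and Yuan~\cite{YY94} stated graphical conditions for them to be 2-valued and to be unique, under a hypothesis called well-founded stratification (see~\cite{TBSF25} for problems with that hypothesis).

Recently, Trinh, Benhamou, Soliman and Fages~\cite{TBSF24} treated all finite ground programs.
They proved that regular models are 2-valued in the absence of negative cycles, that there is exactly one in the absence of positive cycles, and that there are at most \(3^{|U^+|}\) for any positive feedback vertex set \(U^+\).
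They lowered the bound to \(2^{|U^+|}\) for tight programs, and conjectured that tightness is not needed.

Their proofs encode a program as a Boolean network and invoke three theorems on asynchronous attractors~\cite{PR12,Richard19}.
For negative cycles, the program is first replaced by its least fixpoint~\cite{DK89}, which must be known to preserve the stable partial models, the stable transition graph and the absence of negative cycles.
For positive cycles, they use the coincidence of stable and supported partial models in tight programs, and the bound \(3^{|U^+|}\) takes one more program transformation.
The extended version~\cite{TBSF25} also proceeds through Boolean networks.

In this paper, we work on the given program, with no encoding, no transformation and no dynamics.
For every finite ground program, we show that: 1) each non-2-valued regular model leaves a whole negative cycle undefined (Theorem~\ref{thm:negative}), 2) any two distinct regular models take opposite Boolean values all along a positive cycle (Theorem~\ref{thm:positive}), and 3) the number of regular models is at most \(2^{|U^+|}\) (Theorem~\ref{thm:bound}).
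These statements imply all the results of~\cite{TBSF24} listed above, and the third proves the conjecture, which to our knowledge was open.
No cited result is used in the proofs.

Several ingredients have precedents.
Reading partial models through the Gelfond--Lifschitz operator is classical~\cite{VG93,YY95}, and viewing regular models as minimal trap spaces is due to Trinh et al.~\cite{TBSF24,TSFB26}.
Splitting a source component by parity is the tie-breaking idea of Papadimitriou and Yannakakis~\cite{PY97}, and a similar argument appears in Dung's work on argumentation~\cite{Dung95}.
Following a disagreement backwards until it closes a positive cycle is the known argument for fixed points of Boolean networks~\cite{Aracena08} and for preferred extensions of argumentation frameworks~\cite{DBC01}.
Our contribution is to see that a single induction on derivations (Lemma~\ref{lem:walk}) lets both graph arguments run directly on regular models, whether or not the program is tight.

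Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:operator} describes regular models in terms of the Gelfond--Lifschitz operator.
Section~\ref{sec:main} proves the three results, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, \(P\) is a \emph{finite ground program}, i.e., a finite set of variable-free rules
\[p \gets p_1,\dots,p_m,\dng{p_{m+1}},\dots,\dng{p_k} \qquad (k \ge m \ge 0).\]
Such a rule \(r\) has head \(\head{r}=p\), positive body \(\pbody{r}=\{p_1,\dots,p_m\}\) and negative body \(\nbody{r}=\{p_{m+1},\dots,p_k\}\).
The atoms occurring in \(P\) form the set \(\atom{P}\).

\subsection{Stable partial models and regular models}

A \emph{3-valued interpretation} \(I\) gives each atom one of the values \(\fv <_t \uv <_t \tv\) (false, undefined, true).
We write it as the pair \(I=(T,N)\), where \(T\) is the set of true atoms and \(N \supseteq T\) is the set of non-false atoms.
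It is \emph{2-valued} if \(T=N\).
The truth order and the subset order are
\begin{align*}
(T,N) \le_t (T',N') &\iff T \subseteq T' \text{ and } N \subseteq N',\\
(T,N) \le_s (T',N') &\iff T' \subseteq T \text{ and } N \subseteq N'.
\end{align*}
We say that \(I\) is \emph{below} \(I'\) if \(I \le_s I'\), i.e., if \(I\) keeps all the Boolean values of \(I'\).
The value of a rule body is the least value of its members (\(\tv\) if it is empty).
An interpretation is a \emph{model} of a positive program if true bodies have true heads and non-false bodies have non-false heads.

\begin{definition}[\cite{Prz90,TBSF24}]
The \emph{reduct} \(P^I\) is obtained from \(P\) by deleting the rules that contain some \(\dng{b}\) with \(I(b)=\tv\), erasing each \(\dng{b}\) with \(I(b)=\fv\), and replacing each remaining \(\dng{b}\) by the constant \(\uv\).
If \(I\) is the \(\le_t\)-least model of \(P^I\), it is a \emph{stable partial model} of \(P\).
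The \emph{regular models} are the \(\le_s\)-minimal stable partial models, and the \emph{stable models} are the 2-valued stable partial models.
A regular model that is not 2-valued is called \emph{non-trivial}.
\end{definition}

\subsection{Dependency graph}

The \emph{dependency graph} \(\dg{P}\) has vertex set \(\atom{P}\).
For each rule \(r\), it has a positive arc \(b \xrightarrow{\oplus} \head{r}\) for every \(b \in \pbody{r}\) and a negative arc \(b \xrightarrow{\ominus} \head{r}\) for every \(b \in \nbody{r}\).
A \emph{walk} is a possibly empty sequence of consecutive arcs.
It is \emph{even} or \emph{odd} according to its number of negative arcs.
A \emph{cycle} is a non-empty closed walk that repeats no vertex except its endpoint.
Even cycles are called \emph{positive} and odd cycles \emph{negative}.
A \emph{positive feedback vertex set} is a set of atoms meeting every positive cycle.
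The program is \emph{tight} if every cycle has a negative arc, and \emph{locally stratified} if no cycle has one.

Cutting a closed walk at repeated vertices decomposes it into cycles.
Hence each of its arcs lies on one of these cycles, and if the walk is odd, one of them is negative.

\begin{example}\label{ex:program}
Let \(P_1=\{p \gets \dng{q};\ q \gets \dng{p};\ p \gets r;\ r \gets p;\ s \gets q, \dng{s}\}\).
Its dependency graph has two positive cycles, on \(\{p,q\}\) and on \(\{p,r\}\), and a negative loop at \(s\).
It is not tight.
Its stable partial models are \(I_1=(\{p,r\},\{p,r\})\), \(I_2=(\{q\},\{q,s\})\) and \(I_3=(\emptyset,\{p,q,r,s\})\).
The first two are regular, and \(I_2\) is non-trivial.
\end{example}

\section{Regular models and the Gelfond--Lifschitz operator}\label{sec:operator}

Let \(X \subseteq \atom{P}\).
Call a set of atoms \(Z\) \emph{\(X\)-closed} if \(\head{r} \in Z\) for every rule \(r\) with \(\pbody{r} \subseteq Z\) and \(\nbody{r} \cap X=\emptyset\).
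The \emph{Gelfond--Lifschitz operator}~\cite{GL88} maps \(X\) to the least \(X\)-closed set \(F(X)\), which is built in stages from \(\emptyset\) by adding such heads.
It is \emph{antitone}: if \(X \subseteq Y\), then every \(X\)-closed set is \(Y\)-closed, so \(F(Y) \subseteq F(X)\).

The two lemmas of this section are known.
We include their proofs so that the argument is complete.
The first is the alternating fixpoint description of stable partial models (see~\cite{VG93,YY95}).

\begin{lemma}\label{lem:alternating}
A 3-valued interpretation \(I=(T,N)\) is a stable partial model iff \(T=F(N)\) and \(N=F(T)\).
\end{lemma}
\begin{proof}
Under an interpretation \((X,Y)\), a rule \(r\) yields a rule of \(P^I\) with true body iff \(\pbody{r} \subseteq X\) and \(\nbody{r} \cap N=\emptyset\), and one with non-false body iff \(\pbody{r} \subseteq Y\) and \(\nbody{r} \cap T=\emptyset\).
So \((X,Y)\) is a model of \(P^I\) iff \(X\) is \(N\)-closed and \(Y\) is \(T\)-closed.
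Since \(F(N) \subseteq F(T)\), the \(\le_t\)-least model is \((F(N),F(T))\).
\end{proof}

\begin{definition}
A 3-valued interpretation \((X,Y)\) is a \emph{trap} if \(X \subseteq F(Y)\) and \(F(X) \subseteq Y\).
\end{definition}

Traps are the stable trap spaces of~\cite{TBSF24}.
The second lemma is essentially Theorem~9 of that paper, where it is derived through the least fixpoint of \(P\).
Antitonicity is enough to prove it.

\begin{lemma}\label{lem:trap}
\(P\) has a regular model, and no trap is strictly below a regular model.
\end{lemma}
\begin{proof}
It suffices to find a stable partial model below any given trap, as \((\emptyset,\atom{P})\) is a trap and there are finitely many interpretations.
Take a \(\le_s\)-minimal trap \((X,Y)\) below the given one.
Then \(X \subseteq F(Y) \subseteq F(X) \subseteq Y\).
Applying \(F\) to the two outer inclusions shows that \((F(Y),F(X))\) is again a trap, and it is below \((X,Y)\).
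By minimality the two are equal, so \((X,Y)\) is a stable partial model by Lemma~\ref{lem:alternating}.
\end{proof}

\section{Graphical analysis results}\label{sec:main}

\subsection{Preparation}

One lemma links the operator \(F\) to the dependency graph.
It is related to Lemma~5.3 of~\cite{Fages94}, which is used in~\cite{TBSF24} to carry cycles of the least fixpoint back to \(P\).
Here we also record where the vertices of the walk lie.

\begin{lemma}\label{lem:walk}
Let \(X,Y \subseteq \atom{P}\).
For every \(c \in F(X) \setminus F(Y)\), the graph \(\dg{P}\) has an odd walk
\[b \xrightarrow{\ominus} c_1 \xrightarrow{\oplus} \cdots \xrightarrow{\oplus} c_m=c \qquad (m \ge 1)\]
with \(b \in Y \setminus X\) and \(c_1,\dots,c_m \in F(X) \setminus F(Y)\).
\end{lemma}
\begin{proof}
We use induction on the stage at which \(c\) enters \(F(X)\).
Let \(r\) be a rule that adds it, so that \(\nbody{r} \cap X=\emptyset\) and the atoms of \(\pbody{r}\) entered \(F(X)\) earlier.
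Since \(F(Y)\) is \(Y\)-closed and omits \(c\), there is an atom \(b \in \nbody{r} \cap Y\) or an atom \(c' \in \pbody{r} \setminus F(Y)\).
In the first case, take the walk \(b \xrightarrow{\ominus} c\).
In the second, extend the walk obtained for \(c'\) by \(c' \xrightarrow{\oplus} c\).
\end{proof}

\subsection{Existence of non-trivial regular models}

Theorem~14 of~\cite{TBSF24} says that a non-trivial regular model can exist only if \(\dg{P}\) has a negative cycle.
We find such a cycle among the undefined atoms of the model.

\begin{theorem}\label{thm:negative}
Let \(P\) be a finite ground program and \(I\) a non-trivial regular model of \(P\).
Then \(\dg{P}\) has a negative cycle all of whose atoms are undefined in \(I\).
In particular, if \(\dg{P}\) has no negative cycle, every regular model of \(P\) is 2-valued.
\end{theorem}
\begin{proof}
Let \(I=(T,N)\), and let \(G\) be the subgraph of \(\dg{P}\) induced by \(W=N \setminus T \ne \emptyset\).
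Suppose that \(G\) has no negative cycle.
Pick an atom \(a\) in a strongly connected component of \(G\) that no arc of \(G\) enters.
Let \(E\) (resp.\ \(O\)) be the set of atoms with an even (resp.\ odd) walk to \(a\) in \(G\).
Then \(a \in E\).
Every atom of \(E \cup O\) is reachable from \(a\) in \(G\), so an atom of \(E \cap O\) would lie on an odd closed walk of \(G\).
Hence \(E \cap O=\emptyset\), and \(J=(T \cup E,\,N \setminus O)\) is a 3-valued interpretation strictly below \(I\).

We check that \(J\) is a trap, which contradicts Lemma~\ref{lem:trap}.
By antitonicity, \(F(N \setminus O)\) and \(F(T \cup E)\) both lie between \(F(N)=T\) and \(F(T)=N\).
\begin{itemize}
\item If \(T \cup E \not\subseteq F(N \setminus O)\), some \(c \in E\) belongs to \(F(T) \setminus F(N \setminus O) \subseteq W\).
Lemma~\ref{lem:walk} gives an odd walk in \(G\) from some \(b \in W \setminus O\) to \(c\).
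Continuing with an even walk from \(c\) to \(a\) shows that \(b \in O\), which is impossible.
\item If \(F(T \cup E) \not\subseteq N \setminus O\), some \(c \in O\) belongs to \(F(T \cup E) \setminus F(N) \subseteq W\).
Lemma~\ref{lem:walk} gives an odd walk in \(G\) from some \(b \in W \setminus E\) to \(c\).
Continuing with an odd walk from \(c\) to \(a\) shows that \(b \in E\), which is impossible.\qedhere
\end{itemize}
\end{proof}

Since a regular model always exists, we recover the fact that a finite ground program without negative cycles has a stable model.

\subsection{Unicity of regular models}

Theorem~19 of~\cite{TBSF24} says that the regular model is unique if \(\dg{P}\) has no positive cycle.
For stable models, more is known: two distinct ones differ along a positive cycle~\cite[proof of Lemma~7]{TB24}, as do two fixed points of a Boolean network~\cite{Aracena08}.
The same holds for regular models, with a cycle that avoids the undefined atoms of both.

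\begin{theorem}\label{thm:positive}
Let \(P\) be a finite ground program, and let \(I\) and \(I'\) be distinct regular models of \(P\).
Then \(\dg{P}\) has a positive cycle, containing a negative arc, each of whose atoms is true in one of \(I,I'\) and false in the other.
In particular, if \(\dg{P}\) has no positive cycle, \(P\) has exactly one regular model.
\end{theorem}
\begin{proof}
Let \(I=(T,N)\) and \(I'=(T',N')\), and consider the disjoint sets \(A=T \setminus N'\) and \(B=T' \setminus N\).
If both were empty, \((T \cup T',\,N \cap N')\) would be a 3-valued interpretation below \(I\) and \(I'\).
It would be a trap, because
\[T \cup T'=F(N) \cup F(N') \subseteq F(N \cap N') \quad\text{and}\quad F(T \cup T') \subseteq F(T) \cap F(T')=N \cap N'.\]
By Lemma~\ref{lem:trap}, it would equal both \(I\) and \(I'\).
So \(A \cup B \ne \emptyset\).

Let \(H\) be the subgraph of \(\dg{P}\) on \(A \cup B\) formed by the positive arcs inside \(A\) or inside \(B\) and the negative arcs between \(A\) and \(B\).
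A cycle of \(H\) changes sides an even number of times, so it is positive.
Since \(A=F(N) \setminus F(T')\) and \(B=T' \setminus N\), Lemma~\ref{lem:walk} shows that every atom of \(A\) ends an odd walk of \(H\) starting in \(B\).
Symmetrically, every atom of \(B\) ends an odd walk of \(H\) starting in \(A\).
Chain these walks backwards until a starting atom repeats.
This gives a closed walk of \(H\) with a negative arc, hence a cycle of \(H\) through that arc.

The last assertion follows, since a regular model exists by Lemma~\ref{lem:trap}.
\end{proof}

The first paragraph of this proof re-proves, for finite programs, that distinct minimal stable trap spaces are disjoint~\cite[Proposition~3.3]{TSFB26}.
Together, Theorems~\ref{thm:negative} and~\ref{thm:positive} also give the finite case of a result of~\cite{ELS97}, which is Theorem~12 of~\cite{TBSF24}.

\begin{corollary}
A locally stratified finite ground program has exactly one regular model, and this model is its only stable model.
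\end{corollary}
\begin{proof}
No cycle contains a negative arc.
So the regular model is unique by Theorem~\ref{thm:positive} and 2-valued by Theorem~\ref{thm:negative}.
Every stable model is regular, as nothing is strictly below a 2-valued interpretation.
\end{proof}

\subsection{Upper bound on the number of regular models}

Theorems~20 and~22 of~\cite{TBSF24} bound the number of regular models by \(3^{|U^+|}\) in general and by \(2^{|U^+|}\) for tight programs.
The base three counts the possible values of an atom of \(U^+\).
By Theorem~\ref{thm:positive}, it is enough to record whether the atom is true.

\begin{theorem}\label{thm:bound}
Let \(P\) be a finite ground program, and let \(U^+\) be a positive feedback vertex set of \(\dg{P}\), or more generally a set of atoms meeting every positive cycle that contains a negative arc.
Then \(P\) has at most \(2^{|U^+|}\) regular models.
\end{theorem}
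\begin{proof}
For two distinct regular models, the cycle of Theorem~\ref{thm:positive} meets \(U^+\), so some atom of \(U^+\) is true in exactly one of them.
Thus \((T,N) \mapsto T \cap U^+\) is injective on regular models.
\end{proof}

The bound is attained for every size \(k\) of \(U^+\): the program \(\{p_i \gets \dng{q_i};\ q_i \gets \dng{p_i} \mid 1 \le i \le k\}\) has \(2^k\) stable models and admits \(U^+=\{p_1,\dots,p_k\}\).
It is also attained by the non-tight program \(P_1\) of Example~\ref{ex:program} with \(U^+=\{p\}\).
There, \(I_1\) and \(I_2\) are opposite on the positive cycle through \(p\) and \(q\), and the undefined atom \(s\) of \(I_2\) carries the negative loop.

\section{Conclusion and perspectives}\label{sec:conclusion}

We have derived the graphical conditions of~\cite{TBSF24} for finite ground normal logic programs from two properties of the Gelfond--Lifschitz operator: it is antitone, and a change in its output can be traced back along an odd walk to a change in its input.
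The proof locates the cycles responsible for undefinedness and for multiplicity, and it gives the conjectured bound \(2^{|U^+|}\) without tightness.

Finiteness cannot simply be dropped.
The infinite program \(\{p_n \gets \dng{p_{n+1}} \mid n \ge 0\}\) has no cycle, yet it has two stable models.
Lemmas~\ref{lem:alternating} and~\ref{lem:walk} hold for infinite ground programs with finite rule bodies, so they could serve as a starting point for conditions that take infinite backward walks into account as well as cycles.

\begin{thebibliography}{99}

\bibitem{Aracena08}
J.~Aracena (2008): Maximum number of fixed points in regulatory Boolean networks. \emph{Bull. Math. Biol.} 70(5), pp.~1398--1409.

\bibitem{Dung95}
P.~M. Dung (1995): On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and \(n\)-person games. \emph{Artif. Intell.} 77(2), pp.~321--357.

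\bibitem{DK89}
P.~M. Dung \& K.~Kanchanasut (1989): A fixpoint approach to declarative semantics of logic programs. In: \emph{Proc. NACLP}, pp.~604--625.

\bibitem{DBC01}
P.~E. Dunne \& T.~J.~M. Bench-Capon (2001): \emph{Complexity and combinatorial properties of argument systems}. Technical report, University of Liverpool. The argument is reproduced in \emph{Notes on Abstract Argumentation Theory}, arXiv:1806.07709, Theorem~7.19.

\bibitem{ELS97}
T.~Eiter, N.~Leone \& D.~Sacc\`a (1997): On the partial semantics for disjunctive deductive databases. \emph{Ann. Math. Artif. Intell.} 19, pp.~59--96.

\bibitem{Fages94}
F.~Fages (1994): Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science} 1, pp.~51--60.

\bibitem{GL88}
M.~Gelfond \& V.~Lifschitz (1988): The stable model semantics for logic programming. In: \emph{Proc. ICLP/SLP}, pp.~1070--1080.

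\bibitem{LZ04}
F.~Lin \& X.~Zhao (2004): On odd and even cycles in normal logic programs. In: \emph{Proc. AAAI}, pp.~80--85.

\bibitem{PY97}
C.~H. Papadimitriou \& M.~Yannakakis (1997): Tie-breaking semantics and structural totality. \emph{J. Comput. Syst. Sci.} 54(1), pp.~48--60.

\bibitem{PR12}
L.~Paulev\'e \& A.~Richard (2012): Static analysis of Boolean networks based on interaction graphs: a survey. \emph{Electron. Notes Theor. Comput. Sci.} 284, pp.~93--104.

\bibitem{Prz90}
T.~C. Przymusinski (1990): The well-founded semantics coincides with the three-valued stable semantics. \emph{Fundam. Inform.} 13(4), pp.~445--463.

\bibitem{Richard19}
A.~Richard (2019): Positive and negative cycles in Boolean networks. \emph{J. Theor. Biol.} 463, pp.~67--76.

\bibitem{TB24}
V.-G. Trinh \& B.~Benhamou (2024): \emph{Static analysis of logic programs via Boolean networks}. arXiv:2407.09015.

\bibitem{TBSF24}
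V.-G. Trinh, B.~Benhamou, S.~Soliman \& F.~Fages (2025): Graphical conditions for the existence, unicity and number of regular models. In: \emph{Proc. ICLP 2024}, EPTCS. arXiv:2502.09220.

\bibitem{TBSF25}
V.-G. Trinh, B.~Benhamou, S.~Soliman \& F.~Fages (2025): \emph{On the Boolean network theory of Datalog\(^\neg\)}. arXiv:2504.15417.

\bibitem{TSFB26}
V.-G. Trinh, S.~Soliman, F.~Fages \& B.~Benhamou (2026): \emph{On the trap space semantics of normal logic programs}. arXiv:2601.03842.

\bibitem{VG93}
A.~Van Gelder (1993): The alternating fixpoint of logic programs with negation. \emph{J. Comput. Syst. Sci.} 47(1), pp.~185--221.

\bibitem{YY94}
J.-H. You \& L.-Y. Yuan (1994): A three-valued semantics for deductive databases and logic programs. \emph{J. Comput. Syst. Sci.} 49(2), pp.~334--361.

\bibitem{YY95}
J.-H. You \& L.-Y. Yuan (1995): On the equivalence of semantics for normal logic programs. \emph{J. Log. Program.} 22(3), pp.~211--222.

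\end{thebibliography}
\end{document}
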